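# Instance-Optimal Generic Outlier Detection in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pulls are needed to find outlier arms in a Gaussian multi-armed bandit, on each instance and at each confidence level. The benchmark is the best correct algorithm that knows all expected rewards up to relabeling. We call an identification problem *$s$-local* if any remaining ambiguity can be exhibited by fixing at most $s$ arms and empty intervals. For every symmetric $s$-local problem, our algorithm CLASH matches the benchmark up to a factor $s\cdot\mathrm{polylog}$ and $O(1)$ extra pulls per arm. The parameter $s$ is constant for detecting a generic outlier arm in the sense of Ban and He, for the communities of a neighborhood graph, for the MaxGap bandit, and for finding one or all $\epsilon$-good arms. The linear dependence on $s$ is optimal. We also prove that two natural outlier problems admit no instance-optimal algorithm: listing all generic outlier groups, and applying the median/MAD rule. For both, every algorithm loses a polynomial factor on some instance.

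## 1 Introduction

In pure exploration, a learner pulls the arms of a multi-armed bandit (MAB) until it can answer a question about their expected rewards with error probability at most $\delta$. In medical screening, fraud detection and content monitoring, the question is often which arms are unlike the rest.

Several definitions of an outlier arm have been proposed. Zhuang et al. [25] use a threshold built from the mean and standard deviation of the expected rewards. Zhu et al. [24] use the median and the median absolute deviation (MAD). Ban and He [4] observe that an outlier may also lie below or between the normal arms. They define *generic* outliers by the gaps that separate them from the normal arms. Their aim is to find such arms with few pulls when the global distribution of expected rewards is unknown.

The existing theory leaves two things open.

First, it does not give the cost of a given instance. The bound in [4] depends on the smallest distance between any two expected rewards. The bounds in [16, 24] are matched by lower bounds only on special instances.

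Second, the general theory of pure exploration [12, 13] is tight only as $\delta\to0$. That limit ignores the cost of *finding* the arms that are worth measuring. For outliers this cost can dominate, because one arm hidden in a crowd may be all that connects the crowd to an apparent outlier.

We therefore compare against an algorithm that is told the global distribution exactly, and ask what it costs not to know it. For definitions based on distances between a few arms, the cost is polylogarithmic. For some other definitions it is polynomial. Our contributions are these:

1. We introduce $s$-locality, a deterministic property of a problem. We give an algorithm that is instance-optimal up to $s\cdot\mathrm{polylog}$ for every symmetric $s$-local problem and every $\delta\le0.1$. Problems may have several correct answers (Theorem 5.1).
2. We characterize the optimal number of pulls, to the same accuracy, by a linear program (Definition 5.1).
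3. We verify locality for generic outlier detection, single-linkage clustering, MaxGap, distance-based outliers and $\epsilon$-good arms (Theorem 6.1).
4. We prove that the factor $s$ is necessary, and that the median/MAD rule has no instance-optimal algorithm (Theorem 6.2).

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 give the algorithm and its analysis. Section 6 contains the applications and impossibility results. Deferred proofs are in the Appendix.

## 2 Related Work

**MAB problems.** Track-and-Stop and its extensions solve general identification problems optimally as $\delta\to0$ [12, 13]. The general non-asymptotic algorithm of Chen et al. [8] has an overhead polynomial in the number of arms. Sharper results at fixed $\delta$ have been obtained one problem at a time, for example for top-$k$ selection [10, 22] and good-arm identification [20]. For the best arm, the gap-entropy conjecture [9] was recently proved [3, 23], and those bounds are sharper than ours for that problem. For all $\epsilon$-good arms [21], the moderate-confidence lower bound of [2] weakens with the cube of the number of near-best arms.

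**Outlier detection in MAB.** Besides [4, 24, 25], the closest work is the MaxGap bandit of Katariya et al. [16], whose guarantee is minimax optimal. Chandran et al. [7] study single-linkage clustering of arms and prove optimality as $\delta\to0$. We know of no earlier algorithm for these problems that is near-optimal on every instance at fixed $\delta$.

**Instance optimality and borrowed ideas.** Our benchmark is the order-oblivious one of [1, 9, 14]. Polynomial separations from it are known in other query models [5].

Lemma 5.3 develops the arm-swapping argument of Simchowitz et al. [22]. Querying a small set that every solution must touch is the witness-set method for uncertain data [6]. Our patterns resemble the configurations of Clarkson and Shor [11]. Searching at low confidence and verifying at high confidence appears in [15], and random subsets of arms are used in [17].

## 3 Problem Definition

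Let $\Psi=\{1,\dots,n\}$ be the arms, with $n\ge2$. An *instance* is a vector $y\in\mathbb R^n$. Each pull of arm $i$ returns an independent $\mathcal N(y_i,1)$ reward.

A *problem* has a finite set of answers and assigns to each $y$ a set $\mathrm{Ans}(y)$ of correct answers, possibly empty. It is *symmetric* if relabeling the arms relabels the answers: $\mathrm{Ans}(\sigma y)=\sigma\,\mathrm{Ans}(y)$ for every permutation $\sigma$.

Fix $\delta\in(0,0.1]$ and put $\ell=\ln(1/\delta)$. An algorithm is *$\delta$-correct* if, on every instance, it stops with an incorrect answer with probability at most $\delta$. Let $\tau$ be its number of pulls.

**Definition 3.1 (Benchmark).**
$$\mathrm{OPT}(y,\delta)=\inf_{\delta\text{-correct algorithms}}\ \frac1{n!}\sum_\sigma \mathbb E_{\sigma y}[\tau].$$

The algorithm in the infimum may be designed for $y$, and need not stop on other instances.

A *box* is a product $B=\prod_i B_i$ of intervals $B_i=[L_i,U_i]$ with $L_i<U_i$. It is *decided* if some answer is correct at all its points.

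**Definition 3.2 (Pattern).** Take $z\in B$, a set $W\subseteq\Psi$ of *pinned* arms, and a family $\mathcal J$ of disjoint open intervals or half-lines, called *forbidden*. Suppose $z_j\notin\bigcup\mathcal J$ for all $j\notin W$. The set
$$P=\Big\{x\in B:\ x_i=z_i\text{ for }i\in W,\quad x_j\notin\bigcup\mathcal J\text{ for }j\notin W\Big\}$$
is a *pattern* of size $|W|+|\mathcal J|$. Patterns $P,P'$ *conflict* if $\mathrm{Ans}(x)\cap\mathrm{Ans}(x')=\emptyset$ for all $x\in P$ and $x'\in P'$.

**Definition 3.3 (Locality).** A problem is *$s$-local* if, for all side lengths and Lebesgue-almost every center, an undecided box contains two conflicting patterns of size at most $s$.

For example, call an arm an outlier if no other arm lies within distance $r$ of it. Two pinned arms show that an arm is normal. One pinned arm and one forbidden interval show that it is an outlier. A forbidden interval counts once, however many arms it displaces.

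We may assume $s\le n$, since all arms can be pinned. We also assume that the patterns are chosen measurably as a function of the box.

**Problem Definition.** Given a symmetric problem and $\delta$, find one $\delta$-correct algorithm whose expected number of pulls is close to $\mathrm{OPT}(y,\delta)$ for every $y$. We count pulls only, and not computation.

## 4 Proposed Pulling Algorithm

### 4.1 Preliminaries

CLASH runs in independent epochs. Consider an epoch with budget $T$. Let $m_i$ be the current number of pulls of arm $i$ in this epoch, and let $\hat y_i(m)$ be the average of its first $m$ rewards. Put
$$g=4\ln T,\qquad \alpha(m)=\sqrt{2g/m},\qquad \beta(m)=\sqrt{2(g+\ell)/m}.$$
The *current box* has sides
$$B_i=[\hat y_i(m_i)-2\beta(m_i),\ \hat y_i(m_i)+2\beta(m_i)].$$
The radius $\beta$ guarantees correctness. The smaller radius $\alpha$ only guides the search.

To rule out a pattern, we can show that a pinned arm is elsewhere, or find an unpinned arm inside a forbidden interval. The next definitions organize the second option.

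**Definition 4.1 (Cells).** A *width* is a number $w=2^p$, $p\in\mathbb Z$, in $[1/T,\beta(1)]$. There are $K=O(\ln(T\ell))$ widths. A *cell* of width $w$ is an interval $[qw,(q+1)w)$ with $q\in\mathbb Z$. For a forbidden interval $J$, let $\mathcal I(J)$ be the set of cells $I$, of any width $w$, with
$$3w\le\mathrm{dist}(I,\mathbb R\setminus J)\le8w.$$

There are at most six such cells per width and per endpoint of $J$, so $|\mathcal I(J)|\le12K$.

**Definition 4.2 (Candidates).** Let $I$ have width $w$, and put $t_I=\lceil2g/w^2\rceil$. Arm $i$ is a *candidate* for $I$ if $\mathrm{dist}(\hat y_i(m),I)\le\alpha(m)$ for every $m\le\min(m_i,t_I)$.

**Definition 4.3 (Tickets).** Let $c_J$ be the number of arms with $B_i\subseteq J$. A pattern issues one *arm ticket* for each $i\in W$. It also issues $1+c_J$ *cell tickets* $(J,I)$ for each $J\in\mathcal J$ and $I\in\mathcal I(J)$.

An arm with $B_i\subseteq J$ must be pinned, so $\sum_Jc_J\le|W|$. A pattern of size at most $s$ therefore issues at most $13Ks$ tickets.

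### 4.2 CLASH Algorithm

For $T=32n,64n,128n,\dots$, run the following epoch with fresh samples.

*Step 0: Initialization.* Pull every arm once. Give each arm an independent priority $\pi_i$, uniform on $[0,1]$. Then repeat Steps 1–3 for $T$ rounds.

*Step 1: Stopping.* If the current box is decided, output an answer that is correct throughout it, and stop.

*Step 2: Conflict.* Otherwise take two conflicting patterns of size at most $s$. Draw one of their tickets uniformly at random.

*Step 3: Arm pulling.* For an arm ticket, pull that arm. For a cell ticket $(J,I)$, consider the candidates $i$ for $I$ with $B_i\not\subseteq J$, and pull the one with the smallest $\pi_i$. If there is no ticket or no such arm, do nothing.

For each fixed vector of pull counts, the center of the box has a density. Hence the exceptional boxes of Definition 3.3 almost surely never occur.

## 5 Theoretical Analysis

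For random variables $N_1,\dots,N_n$ with values in $\{0,1,2,\dots\}$, define
$$f_i(t)=\mathbb E\min(1,N_i/t)\quad(t>0),\qquad f_i(\infty)=0.$$
If $N_i$ counts the pulls of arm $i$, then $f_i(t)$ measures the extent to which that arm is examined at resolution $t^{-1/2}$. Each $f_i$ is nonincreasing, and
$$f_i(t/c)\le c\,f_i(t)\ \text{ for }c\ge1,\qquad f_i(t)\le \mathbb E N_i/t.\tag{1}$$

**Definition 5.1 (Plan).** The variables $N_i$ form a *plan* for $(y,\delta)$ if the following two conditions hold.

**(S)** For all arms $i,j$ and all $t>0$,
$$f_i(t)\le24\big(1+t(y_i-y_j)^2\big)f_j(t).$$

**(C)** Whenever $\mathrm{Ans}(x)\cap\mathrm{Ans}(x')=\emptyset$,
$$\sum_i f_i\Big(\frac{\ell}{(x_i-y_i)^2}\Big)+\sum_i f_i\Big(\frac{\ell}{(x'_i-y_i)^2}\Big)\ge\frac1{60}.$$

The *cost* of the plan is $\sum_i\mathbb EN_i$. Let $H(y,\delta)$ be the infimum of the costs of all plans.

This is a linear program in the laws of the $N_i$. Condition (C) says that enough evidence is collected. Condition (S) says that an arm cannot be favored over a nearby arm before the two can be told apart. It accounts for the cost of search.

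**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for every symmetric $s$-local problem and every $\delta\le0.1$. CLASH is $\delta$-correct. For every instance $y$, with $H=H(y,\delta)$, we have $H\le\mathrm{OPT}(y,\delta)$, and CLASH satisfies*
$$\mathbb E_y[\tau]\le C\Big(n+s\,H\,\ln^5\big(n\ell(2+H)\big)\Big).$$

Since $H$ is invariant under relabeling, it determines OPT to the same accuracy. The factor $\ell=\ln(1/\delta)$ enters the ratio only inside the logarithm.

The term $n$ is usually redundant. Suppose that changing at most $s$ coordinates of $y$ can invalidate all its correct answers. Then (C) gives $\mathbb P(N_i\ge1)\ge1/(60s)$ for some $i$, and (S) with $t\to0$ gives $n\le1440\,sH$.

We prove the theorem through six lemmas.

### 5.1 Correctness Analysis of CLASH

**Lemma 5.2.** *CLASH is $\delta$-correct.*

*Proof.* An output is correct if $y$ lies in the current box, and $m_i\le T$ whenever the box is inspected. The Gaussian tail bound gives $\mathbb P(|\hat y_i(m)-y_i|>\beta(m))\le2\delta T^{-4}$. So an epoch errs with probability at most $2n\delta T^{-3}$. These bounds sum to less than $\delta$. ∎

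### 5.2 Lower Bound

We *symmetrize* an algorithm by relabeling the arms uniformly at random before running it. This preserves $\delta$-correctness. The cost on $y$ becomes the original cost averaged over relabelings.

In the next two lemmas, $N_i$ is the number of pulls of arm $i$ on $y$ by a symmetrized $\delta$-correct algorithm with $\mathbb E_y\tau<\infty$.

**Lemma 5.3.** *The variables $N_i$ satisfy (S).*

**Lemma 5.4.** *The variables $N_i$ satisfy (C).*

Together they give $H\le\mathrm{OPT}$.

### 5.3 Terminal Status of CLASH

Fix $y$, a plan of finite cost $h$, and an epoch with budget $T$. We use the plan to give each ticket a value. We then show that each round collects a definite value on average, while the total that can be collected is bounded.

Draw all rewards of the epoch in advance. Sort the arms by expected reward, breaking ties in a fixed way. A *run* is a set of consecutive arms in this order.

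**Lemma 5.5.** *With probability at least $7/8$, the rewards and priorities satisfy the following event $\mathcal E$.*

- *(E1) $|\hat y_i(m)-y_i|\le\alpha(m)$ for all $i$ and all $m\le T$.*
- *(E2) Every run of $p$ arms contains an arm of priority at most $g/p$.*
- *(E3) $\sum_i\mathbb E[N_i]/\pi_i\le16gh$.*

For a cell $I$ of width $w$, put
$$\phi(I)=\sum_{j:\,y_j\in I}f_j(\ell/w^2).$$
A cell ticket $(J,I)$ is *live* if some arm $j$ has $y_j\in I$ and $B_j\not\subseteq J$. The *value* of a ticket is:

- $g\,f_i(m_i)$ for the arm ticket of $i$;
- $\phi(I)/(1+c_J)$ for a live cell ticket $(J,I)$;
- $0$ for any other cell ticket.

**Lemma 5.6.** *Suppose $\mathcal E$ holds and $T^2\ge138240\,h$. In every round with an undecided box, the values of all tickets sum to at least $10^{-5}$.*

**Lemma 5.7.** *Suppose $\mathcal E$ holds. The values of the tickets drawn during the epoch sum to at most $G=15000(g^4+g^2K)h$.*

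*Proof of Theorem 5.1.* Only the bound on $\mathbb E_y\tau$ remains, and we may assume $H<\infty$. If no two instances have disjoint answer sets, locality implies that the first box is decided, so $\tau=n$. Otherwise (C) and $f_i\le\mathbb EN_i$ give $H\ge1/120$. Take a plan of cost $h\le2H$.

Let $T^2\ge138240\,h$, and condition on rewards and priorities in $\mathcal E$. Only the ticket draws remain random. By Lemma 5.6, each round that does not stop collects conditional expected value at least $10^{-5}/(26Ks)$. By Lemma 5.7, the expected number of such rounds is at most
$$26\cdot10^5KsG=O\big(sh\ln^5(T\ell)\big).$$

Put $T_0=C_0\,sH\ln^5(n\ell(2+H))$ for a large absolute constant $C_0$, and recall that $s\le n$. For every $T\ge T_0$, the condition on $T^2$ holds and the last display is at most $T/8$. By Markov's inequality and Lemma 5.5, such an epoch fails to stop with probability at most $1/4$.

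An epoch uses at most $2T$ pulls, the budgets double, and the epochs are independent. Hence $\mathbb E_y\tau=O(n+T_0)$. ∎

## 6 Applications and Limits

### 6.1 Local Problems

A *gap* of a set of arms is the difference between two consecutive expected rewards of that set.

**$k$-communities** ($2\le k\le n$). An answer is an ordered partition $(C_1,\dots,C_k)$ of $\Psi$ into nonempty blocks. Its *separation* is
$$\min_t\Big(\min_{j\in C_{t+1}}y_j-\max_{i\in C_t}y_i\Big).$$
It is correct if the separation is nonnegative and at least every gap of every block. This is single-linkage clustering, and $k=2$ is MaxGap [16].

**$(\epsilon,\rho,k)$-outlier detection.** Let $\epsilon>0$ and $1/2<\rho<1$. In the sense of [4, Definition 3.2], an *$(\epsilon,\rho)$-outlier group* is a nonempty run of fewer than $(1-\rho)n$ arms with two properties:

- Each *side*, meaning the arms below it or the arms above it, is empty or has more than $(1-\rho)n$ arms.
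- Its distance to each nonempty side exceeds $1+\epsilon$ times every gap of either side.

Call a block *large* if it has more than $(1-\rho)n$ arms. The task is to output a correct $k$-community partition such that:

- no block other than $C_1$ and $C_k$ is large;
- the blocks that are not large hold in total at least one and fewer than $(1-\rho)n$ arms;
- the separation is at least $1+\epsilon$ times every gap of a large block.

If there is no such partition, then $\mathrm{Ans}(y)=\emptyset$. Ties apart, the blocks that are not large form an outlier group.

Conversely, every outlier group of $p$ arms arises for some $k\le p+2$: cut at every gap at least as long as the distance from the group to the other arms. A single arm, or a group whose own gaps are shorter than that distance, has $k=2$ if it is extreme and $k=3$ if it is intermediate.

**Radius-$r$ communities** ($r>0$). A partition is correct if arms in different blocks are at least $r$ apart and every gap of every block is at most $r$. These are the connected components of the neighborhood graph.

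**Distance-based outliers** [19]. Every arm gets a label. "Outlier" is acceptable if fewer than $k$ other arms are at distance less than $r$. "Normal" is acceptable if at least $k$ others are at distance at most $r$.

**$\epsilon$-good arms.** Arm $i$ may be called good if $y_i\ge\max_jy_j-\epsilon$, and bad if $y_i\le\max_jy_j-\epsilon$. The task is to output one good arm ($\epsilon\ge0$), or to label all arms ($\epsilon>0$).

In each problem, every answer is correct on a closed set of instances. By continuity, an algorithm that is $\delta$-correct on tie-free instances is $\delta$-correct everywhere. So allowing ties does not inflate OPT.

**Theorem 6.1.** *These problems are symmetric and $s$-local, with $s$ as follows.*

| Problem | $s$ |
|---|---|
| $k$-communities; $(\epsilon,\rho,k)$-outlier detection | $2k+1$ |
| Radius-$r$ communities | $3$ |
| Distance-based outliers | $k+1$ |
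| One $\epsilon$-good arm; all $\epsilon$-good arms | $2$ |

The gain over earlier bounds can be polynomial. Fix $\delta$ and take two blocks of $n/2$ arms, each evenly spread over a unit interval, at distance $\Delta=n^{-1/2}$. The MaxGap bound of [16] is at least of order $n/\Delta^2=n^2$.

Let $d_i$ be the distance from $y_i$ to the nearest end of a block. An algorithm designed for this instance can refine each arm to accuracy $(\Delta+d_i)/100$, which certifies the central gap and the outer ends. It can then measure $\tilde O(1/\Delta)$ random arms to accuracy $\Delta/100$, which excludes any other long gap. This costs $\tilde O(n/\Delta+\Delta^{-3})=\tilde O(n^{3/2})$ pulls. By Theorem 5.1, CLASH achieves the same order without knowing the instance.

### 6.2 Problems with No Instance-Optimal Algorithm

The *listing problem* asks for the family of all $(\epsilon,\rho)$-outlier groups. In particular, the learner must certify that there are none when that is the case.

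The *median/MAD problem* [24] asks, for odd $n$, for the set $\{i:y_i>\mathrm{med}+3\,\mathrm{MAD}\}$. Here $\mathrm{med}$ is the median of the $y_i$, and MAD is the median of the $|y_i-\mathrm{med}|$.

In both problems, at a tie we accept any answer that is correct at arbitrarily close tie-free instances.

**Theorem 6.2.** *Let $\delta=0.1$. In each case below, every $\delta$-correct algorithm has an instance $y$, with $\mathrm{OPT}(y,\delta)$ polynomial in $n$, on which its expected number of pulls averaged over relabelings is at least:*

*(a) $c\,n\cdot\mathrm{OPT}(y,\delta)$ for the listing problem. Here $\epsilon,\rho$ are fixed, $n\ge\max(8,2/(1-\rho))$, and $c>0$ is absolute.*

*(b) $n^{1/25}\cdot\mathrm{OPT}(y,\delta)$ for the median/MAD problem, for all large odd $n$.*

The listing problem is $n$-local: an undecided box contains two tie-free points with different answers, and we can pin all arms. So (a) is tight up to logarithms, and the factor $s$ in Theorem 5.1 cannot be replaced by a smaller power of $s$.

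Part (b) has a different cause. An algorithm that knows the exact values of a rare group of arms can check the size of the group by looking for repeated values in a small sample. An algorithm without this knowledge has to count.

## 7 Conclusion

Theorem 5.1 reduces instance optimality in symmetric Gaussian bandits to a deterministic statement about boxes and intervals. For outlier definitions of bounded locality, knowing the global distribution saves only logarithmic factors. It can save polynomial factors when the learner must certify that no generic outlier exists, or must apply the median/MAD rule.

We have not optimized the power of the logarithm. We also leave open the instance-wise complexity of the $k$-sigma rule of [25], and of the formulation in [4] that only asks for a ranking with outliers first.

## Appendix

We use the standard chain rule [18]. For the history up to an almost surely finite stopping time, the divergence between instances $y$ and $x$ is
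$$\mathrm{KL}=\tfrac12\sum_i(y_i-x_i)^2\,\mathbb E_y[\text{number of rewards seen from arm }i].$$

### Proof of Lemma 5.3

Let $i\ne j$ and $d=|y_i-y_j|$. Let $y'$ be $y$ with coordinates $i,j$ exchanged. Fix an integer $u\ge1$ such that $u=1$ or $ud^2\le1/2$.

Cut the history when the algorithm stops, or when it selects an arm of $\{i,j\}$ for the $u$-th time, before that reward is seen. Let $X_i,X_j\le u$ count the selections of the two arms in this history. Let $p,q$ be its densities under $y,y'$. By symmetry, $\mathbb E_yX_i=\mathbb E_{y'}X_j$.

We have $q\le2p+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Therefore
$$\mathbb E_yX_i\le2\,\mathbb E_yX_j+2u\,\mathrm{KL}(p\|q).$$
The divergence is zero if $u=1$, and is always at most $\frac{d^2}2\mathbb E_y[X_i+X_j]$. So the last term is at most $\frac12\mathbb E_y[X_i+X_j]$, which gives $\mathbb E_yX_i\le5\,\mathbb E_yX_j$.

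Since $\min(N_i,u)\le X_i+X_j$ and $X_j\le\min(N_j,u)$, we obtain $f_i(u)\le6f_j(u)$.

For $t\le1$ we have $f_i(t)=f_i(1)$ and $f_j(t)=f_j(1)$, so $u=1$ proves (S). For $t>1$, take $u=\max\big(1,\lfloor\min(t,1/(2d^2))\rfloor\big)$. Then $u\le t$ and $t/u\le\max(2,4td^2)$. By (1),
$$f_i(t)\le f_i(u)\le6f_j(u)\le6(t/u)f_j(t)\le24(1+td^2)f_j(t).\qquad∎$$

### Proof of Lemma 5.4

Every output is incorrect for $x$ or for $x'$. After exchanging them if necessary, the event $E$ of stopping with an answer outside $\mathrm{Ans}(x)$ has $\mathbb P_y(E)\ge1/2$. Also $\mathbb P_x(E)\le\delta$.

Put $V=\sum_iN_i(x_i-y_i)^2$. The log-likelihood ratio of $y$ to $x$ is $Z=M+V/2$, where $M$ sums $(y_i-x_i)(\text{reward}-y_i)$ over all pulls. The variable $e^{M-V/2}$ is a stopped nonnegative martingale with initial value one, so its mean is at most one. By Cauchy–Schwarz,
$$\mathbb P_y(E,\,V\le\ell/4)^2\le\mathbb E_y[\mathbf 1_Ee^{-Z}]\cdot\mathbb E_y[e^Z\mathbf 1_{V\le\ell/4}]\le\delta\,e^{\ell/4}=\delta^{3/4}.$$
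Since $\delta^{3/8}<0.43$, we get $\mathbb P_y(V>\ell/4)\ge0.07$. Hence
$$\sum_if_i\Big(\frac\ell{(x_i-y_i)^2}\Big)\ge\mathbb E_y\min(1,V/\ell)\ge\frac{0.07}4>\frac1{60}.\qquad∎$$

### Proof of Lemma 5.5

Condition (E1) fails with probability at most $2nTe^{-g}$. There are at most $n^2$ runs, and each violates (E2) with probability at most $e^{-g}$.

Some priority is below $T^{-2}$ with probability at most $n/T^2$. Also $\mathbb E[\pi_i^{-1}\mathbf 1_{\pi_i\ge T^{-2}}]=g/2$. By Markov's inequality, (E3) fails with probability at most $n/T^2+1/32$.

Since $T\ge32n$, these probabilities sum to less than $1/8$. ∎

### Proof of Lemma 5.6

Write $\beta_j=\beta(m_j)$. By (E1),
$$[y_j-\beta_j,\,y_j+\beta_j]\subseteq B_j\subseteq[y_j-3\beta_j,\,y_j+3\beta_j].\tag{2}$$
Also $g+\ell\le g\ell$, because $g,\ell\ge2$.

Let $P$ be one of the two patterns. We move $y$ to a point $x\in P$, and bound each term $f_j(\ell/(x_j-y_j)^2)$ of (C).

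*Pinned arms.* Set $x_i=z_i$. By (2), $\ell/(x_i-y_i)^2\ge m_i/(18g)$. The term is at most $18g f_i(m_i)$, which is 18 times the value of the arm ticket.

*Unpinned arms outside $\bigcup\mathcal J$.* Set $x_j=y_j$. The term is zero.

*Unpinned arms with $y_j\in J\in\mathcal J$.* Let $d_j=\mathrm{dist}(y_j,\mathbb R\setminus J)$. Since $z_j\in B_j\setminus J$, the interval $B_j$ contains an endpoint of $J$. In particular $d_j\le3\beta_j$.

If $d_j\le\beta_j$, let $x_j$ be the nearest endpoint, which lies in $B_j$ by (2). Otherwise let $x_j$ be any endpoint in $B_j$. In both cases $|x_j-y_j|\le3d_j$. Moreover $x_j\notin\bigcup\mathcal J$, because the forbidden intervals are open and disjoint. There are two subcases.

- If $d_j<8/T$, the term is at most $576\,\mathbb EN_j/T^2$ by (1).
- Otherwise there is a width $w$ with $4w\le d_j<8w$. The cell $I$ of width $w$ containing $y_j$ belongs to $\mathcal I(J)$, and its tickets $(J,I)$ are live. Since $|x_j-y_j|\le24w$, the term is at most $576f_j(\ell/w^2)$.

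The terms assigned to a live pair $(J,I)$ sum to at most $576\,\phi(I)$. Its $1+c_J$ tickets have total value $\phi(I)$.

Construct $x'$ in the other pattern in the same way. The patterns conflict, so (C) applies. If $S$ is the total value of all tickets, then
$$\frac1{60}\le576\,S+\frac{1152\,h}{T^2}\le576\,S+\frac1{120}.$$
Thus $S\ge1/69120>10^{-5}$. ∎

### Proof of Lemma 5.7

Consider a drawn live ticket $(J,I)$, where $I$ has width $w$ and contains $n_I$ expected rewards. These $n_I$ arms form a run, and by (E1) all are candidates for $I$.

Remove from the run the $c\le c_J$ arms with $B_j\subseteq J$. At least one arm remains, so some remaining run has length at least
$$\max\Big(1,\frac{n_I-c}{c+1}\Big)\ge\frac{n_I}{2(1+c_J)}.$$
By (E2), the round pulls an arm $i$ with
$$\pi_i\le2g(1+c_J)/n_I.\tag{3}$$
Call the round a *search* if $m_i<t_I$ before the pull, and a *verification* otherwise.

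*Searches and arm tickets.* In a search, $m_i<2g/w^2$, so $w<\alpha(m_i)$. As $i$ is a candidate, (E1) gives $|y_i-y_j|\le3\alpha(m_i)$ whenever $y_j\in I$.

Put $t=m_i/g$. Then $t\le\ell/w^2$ and $t(y_i-y_j)^2\le18$. By (S) and (1),
$$f_j(\ell/w^2)\le f_j(t)\le456f_i(t)\le456\,g f_i(m_i).$$
Summing over $j$ and using (3), the ticket has value at most $912g^2f_i(m_i)/\pi_i$. The same bound holds for an arm ticket.

Each pair $(i,m_i)$ is used at most once, since arm $i$ is then pulled. By (1) and (E3), these rounds have total value at most
$$912g^2\sum_i\frac1{\pi_i}\sum_{m=1}^T\frac{\mathbb EN_i}m\le912g^3\cdot16gh\le15000g^4h.$$

*Verifications.* Here $\mathrm{dist}(y_i,I)\le2\alpha(t_I)\le2w$. So $y_i$ is at distance at least $w$ from $\mathbb R\setminus J$. Since $B_i\not\subseteq J$, (2) gives $3\beta(m_i)\ge w$, and hence $m_i\le18g\ell/w^2$. Each pair $(I,i)$ therefore occurs in at most $18g\ell/w^2$ verifications.

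For fixed $I$, list by increasing priority the arms whose pre-drawn rewards pass all $t_I$ tests of Definition 4.2. These arms are candidates at all times, and every arm verified for $I$ is on the list.

If the $r$-th arm of the list is verified, all earlier ones have $B_j\subseteq J$. Then $1+c_J\ge r$, and the ticket has value at most $\phi(I)/r$. So the verifications for $I$ have total value at most
$$\frac{18g\ell}{w^2}\,\phi(I)\sum_{r=1}^n\frac1r\le18g^2\sum_{j:\,y_j\in I}\mathbb EN_j,$$
by (1). The cells of each width partition $\mathbb R$, so the sum over all cells is at most $18g^2Kh$. ∎

### Proof of Theorem 6.1

Symmetry is clear. Let $B$ be undecided.

**$k$-communities and outlier detection.** For almost every center, the ratios $(U_j-L_i)/c$ with $i\ne j$ and $c\in\{1,\dots,n\}$ are distinct. Assume this.

For an ordered partition $a$, let $a(i)$ be the index of the block of arm $i$. Define
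$$\gamma(a)=\min_{a(i)<a(j)}\frac{U_j-L_i}{a(j)-a(i)}.$$
This is the largest separation of $a$ over $B$. Indeed, separation $\gamma$ at $z$ forces $z_j-z_i\ge(a(j)-a(i))\gamma$ whenever $a(i)<a(j)$. Conversely, $\gamma(a)$ is attained at the point of $B$ given by
$$z_j=\max\Big(L_j,\ \max_{i:\,a(i)<a(j)}\big[L_i+(a(j)-a(i))\gamma(a)\big]\Big).$$

Let $a$ maximize $\gamma$ among partitions into $k$ blocks, and put $\gamma^*=\gamma(a)$. Then $\gamma^*>0$, since $B$ contains a point with distinct coordinates.

*No point of $B$ has $k$ gaps of length at least $\gamma^*$.* Otherwise some partition $a'$ into $k+1$ blocks has $\gamma(a')\ge\gamma^*$. Let $(i,j)$ be its unique minimizing pair. Merge blocks $t$ and $t+1$, where $a'(i)\le t<a'(j)$. All numerators are positive, so no ratio decreases, and the ratio of $(i,j)$ increases or disappears. The merged partition has $\gamma>\gamma^*$, a contradiction.

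Take $z\in B$ at which $a$ has separation $\gamma^*$. Pin one arm of each block, and forbid the $k-1$ open intervals between the blocks. Call this pattern $P$.

At every point of $P$, the forbidden intervals lie in $k-1$ distinct gaps of length at least $\gamma^*$, and all other gaps are shorter. So the only possible correct answer groups the arms by the components of $\mathbb R\setminus\bigcup\mathcal J$.

Suppose $B_j$ meets two of these components for some unpinned arm $j$. Pinning $j$ in one or the other gives two conflicting patterns of size $2k$.

Otherwise $a$ is the only possible answer on $P$. Since $B$ is undecided, $a$ is incorrect at some $z'\in B$. In each case we obtain a pattern on which $a$ is always incorrect:

- If $a$ violates a condition on block sizes, take $B$ itself.
- If its separation at $z'$ is negative, pin two arms that attain it.
- Otherwise some block has consecutive values $u<v$ such that the separation is less than $v-u$, or, for a large block in outlier detection, less than $(1+\epsilon)(v-u)$. No arm lies in $(u,v)$. Pin two arms of that block at $u$ and $v$, pin two arms attaining the separation, and forbid $(u,v)$. On this pattern the gap persists and the separation cannot increase.

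The new pattern has size at most $5\le2k+1$ and conflicts with $P$.

**Radius-$r$ communities.** If no distance equals $r$, the only correct answer is the partition into connected components. Such points are dense in $B$, and each answer is correct on a closed set. So $B$ contains two such points $z,z'$ with different partitions.

After exchanging them if necessary, some arms $i,j$ are less than $r$ apart at $z'$ and lie in different components at $z$. At $z'$, pin $i$ and $j$; this forces them into one block. At $z$, pin them and forbid an empty interval longer than $r$ between them; this forces them into different blocks.

**Distance-based outliers.** Since $B$ is undecided, there is an arm $i$ for which each label is unacceptable somewhere in $B$.

Where "outlier" is unacceptable, pin $i$ and $k$ arms at distance less than $r$ from it. Where "normal" is unacceptable, say at $z$, pin $i$ and the at most $k-1$ other arms within distance $r$. Then forbid an open interval slightly larger than $[z_i-r,z_i+r]$. These patterns conflict and have size at most $k+1$.

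**All $\epsilon$-good arms.** Choose $i$ in the same way. Where "good" is unacceptable, pin $i$ and a best arm. Where "bad" is unacceptable, say at $z$, pin $i$ and forbid $(\max_jz_j,\infty)$.

**One $\epsilon$-good arm.** Let $j$ maximize $U_j$. Every arm is incorrect somewhere in $B$, so $v=\max_{i\ne j}L_i<U_j-\epsilon$. Pin $j$ at $U_j$ and forbid $(v,\infty)$; then only $j$ is correct. For the second pattern, take a point where $j$ is incorrect, and pin $j$ and a best arm. ∎

### Proof of Theorem 6.2

We bound OPT by means of *checks*. A check for $y$ with parameter $\delta'$ either outputs an answer or rejects. On every instance it outputs an incorrect answer with probability at most $\delta'$. On relabelings of $y$ it rejects with probability at most $\delta'$.

Running checks with $\delta'=2^{-r}/10$, for $r=1,2,\dots$, until one answers gives a $0.1$-correct algorithm. The costs below grow polynomially in $r$. So $\mathrm{OPT}(y,0.1)$ is at most a constant times the cost bound for $r=1$.

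Within a check, sample sizes are chosen so that all stated accuracies hold together with probability at least $1-\delta'/2$. For the lower bounds, we symmetrize the given algorithm.

#### Part (a)

Put $\kappa=\min(\epsilon,1)/20$ and $\eta=\kappa/n$. Define $y^0$ by
$$y^0_i=i\quad(i<n),\qquad y^0_n=n-1+(1+\epsilon)(1+\eta).$$
For $2\le j\le n-2$, obtain $y^j$ by adding $2\eta$ to coordinate $j$.

Within distance $\kappa$ of $y^0$ in every coordinate, the only possible outlier group is $\{n\}$. Indeed, any other group would be within $1+2\kappa$ of a side, and that side would have a gap of at least $1-2\kappa$. This is impossible, since $1+2\kappa<(1+\epsilon)(1-2\kappa)$. It follows that $y^0$ has exactly one group and $y^j$ has none.

*A check for $y^j$.* Estimate all arms to accuracy $\kappa/4$, and require the sorted estimates to be within $\kappa/2$ of $y^0$. Then estimate the arms of ranks $j-1,j,n-1,n$ to accuracy $\eta/10$. Require these estimates to be within $\eta/10$ of their values in $y^j$. If all requirements hold, output "no group".

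When the estimates are accurate and the requirements hold, one gap below the top gap is at least $1+1.6\eta$. The top gap is at most $(1+\epsilon)(1+1.4\eta)$, so the output is correct. The cost is
$$O\big(n\kappa^{-2}\ln(n/\delta')+\eta^{-2}\ln(1/\delta')\big).$$
Hence $\mathrm{OPT}(y^j,0.1)=O(\eta^{-2})$.

*Lower bound.* Let $t=\lceil10\max_{j\ge2}\mathbb E_{y^j}\tau\rceil$, which we may assume finite. The event of answering "no group" within $t$ pulls has probability at least $0.8$ under each $y^j$, and at most $0.1$ under $y^0$.

Under $y^0$, some arm $j\in\{2,\dots,n-2\}$ receives at most $t/(n-3)$ of the first $t$ pulls in expectation. Pinsker's inequality gives
$$2(0.7)^2\le2\eta^2t/(n-3).$$
So $t=\Omega(n\eta^{-2})$, which proves (a).

#### Part (b)

Write $n=2M+3$ and put
$$\eta=1/n,\qquad m=\lfloor n^{1/6}\rfloor,\qquad D=\lceil m+20\sqrt m\rceil,\qquad\zeta=\eta/(100m^2).$$
Consider instances with the following arms:

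- $M+1-D$ arms at $-4$, $D$ arms at $-1$, and one arm at $0$;
- $M$ *critical* arms, each either *plain*, at $2$, or *marked*, in $[2+\eta,2+2\eta]$;
- one *probe* arm at $6+1.5\eta$.

The median is $0$, and MAD is the $(M+2)$-th smallest absolute value. Let $c$ be the number of marked arms. If $c<D$, then $\mathrm{MAD}=2$ and the probe is the only outlier. If $c\ge D$, then $\mathrm{MAD}\ge2+\eta$ and there is no outlier.

Call such an instance *typical* if $c\le m+10\sqrt m$ and its marked values are at least $\zeta$ apart.

*A check for a typical $y$.* Put $b=\ln(n/\delta')$ and $p=\min(1,\sqrt b\,m^{-1/4})$.

1. Estimate every arm to accuracy $0.1$. Require the estimates to lie within $0.2$ of $-4,-1,0,2,6$, with the right multiplicities. This identifies the median arm, the probe and the critical arms.
2. Estimate the median arm and the probe to accuracy $\eta/100$. Require the estimates to be within $\eta/100$ of $0$ and $6+1.5\eta$.
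3. Select each critical arm independently with probability $p$, and estimate the selected arms to accuracy $\eta/100$. Flag those whose estimate exceeds $2+0.2\eta$. Require at most $c$ flags.
4. Estimate the flagged arms to accuracy $\zeta/10$. Require each estimate to be within $\zeta/10$ of a marked value of $y$, with no value used twice.

If all requirements hold, output the probe as the only outlier. On a relabeling of $y$, this happens whenever the estimates are accurate.

Now take any instance on which Steps 1 and 2 pass with accurate estimates. Then $\mathrm{MAD}\ge1.6$, so only the probe can be an outlier. Suppose the probe is not strictly above the threshold. Then $\mathrm{MAD}>2+0.48\eta$, so at least $D$ critical arms exceed $2+0.4\eta$.

Assign each of these arms to the marked value of $y$ within $\zeta/5$ of it, if there is one. With accurate estimates, the check rejects if it selects an unassigned arm, or two arms assigned to the same value. There are at least $(D-c)/2\ge5\sqrt m$ disjoint singletons and pairs of these kinds. The probability that none is fully selected is at most $(1-p^2)^{5\sqrt m}\le\delta'/2$. So the check is valid.

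Its expected cost is $O(nb+pnb\eta^{-2}+m^5b\eta^{-2})$. Since $m^5\le n/m$,
$$\mathrm{OPT}(y,0.1)=O\big(n\,m^{-1/4}\eta^{-2}\ln^{3/2}n\big).\tag{4}$$

*Lower bound.* Define two priors. Under prior $a\in\{0,1\}$, each critical arm is marked independently with probability $p_a$, where
$$p_0=m/M,\qquad p_1=(m+40\sqrt m)/M.$$
Marked values are independent and uniform on $[2+\eta,2+2\eta]$.

Under prior 0 the instance is typical with probability at least $0.98$, by Chebyshev's inequality and a union bound over pairs. Under prior 1, Chebyshev's inequality gives $c\ge D$ with probability at least $0.99$ for large $n$.

Suppose $\mathbb E_y\tau\le t/10$ for all typical $y$, where $t$ is an integer. Let $Q_a$ be the law of the history under prior $a$, cut at $t$ pulls. The event of reporting a nonempty set by then has $Q_0$-probability at least $0.78$ and $Q_1$-probability at most $0.11$. By Pinsker's inequality, $\mathrm{KL}(Q_0\|Q_1)\ge0.8$.

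Let $q_i$ be the posterior probability under prior 0 that critical arm $i$ is marked. Both the priors and the likelihood factor over arms, so
$$\frac{dQ_1}{dQ_0}=\prod_i\big(1+\lambda(q_i-p_0)\big),\qquad\lambda=\frac{p_1-p_0}{p_0(1-p_0)}\le\frac{80}{\sqrt m}\le\frac12.$$
All expectations below are under prior 0. We have $\mathbb Eq_i=p_0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence
$$\mathrm{KL}(Q_0\|Q_1)\le\lambda^2\sum_i\mathrm{Var}(q_i).$$

The variance of $q_i$ equals its covariance with the indicator that $i$ is marked. So
$$\mathrm{Var}(q_i)=p_0(1-p_0)\big(\mathbb E[q_i\mid i\text{ marked}]-\mathbb E[q_i\mid i\text{ plain}]\big).$$
Let $n_i$ be the expected number of pulls of $i$ in the cut history. By convexity and the chain rule, the divergence of the history given "$i$ plain" from the history given "$i$ marked" is at most $2\eta^2n_i/(1-p_0)\le4\eta^2n_i$. Pinsker's inequality gives $\mathrm{Var}(q_i)\le p_0\eta\sqrt{2n_i}$.

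Since $\sum_in_i\le t$, Cauchy–Schwarz yields
$$0.8\le\lambda^2p_0\,\eta\sqrt{2Mt}\le6400\,\eta\sqrt{2t/M}.$$
Thus some typical instance costs $\Omega(n\eta^{-2})$ pulls. By (4), its ratio to OPT is $\Omega(m^{1/4}/\ln^{3/2}n)$, which exceeds $n^{1/25}$ for large $n$. ∎
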